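# A Short Proof That One Cooperative Jammer Gives Positive Secure Degrees of Freedom on Fully Connected, Non-Degraded Real Gaussian Channels

Claude

*Autonomous unpublished manuscript*

### Abstract

He and Yener showed that the real Gaussian wiretap channel with one cooperative jammer has a positive secure degree of freedom if it is fully connected and neither degraded nor reversely degraded. Their proof combines layered nested lattice codes with several integer lattice schemes, each covering part of the range of channel gains. In this work, we prove the theorem with one scheme and no case distinction. Each transmitter sends a number whose digits are tosses of a biased coin. The coin is the same for every channel, and only the base depends on the gains, which are constant and known. The only coding result used is the wiretap theorem for finite alphabets. Separately, we show that changing the digit distribution matches or exceeds every secure degree of freedom that their schemes attain for real, perfectly known gains.

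## I. INTRODUCTION

Information theoretic secrecy originates with Shannon [1]. Wyner [2] showed that channel noise can replace a secret key, and Csiszár and Körner [3] found the secrecy capacity of the discrete memoryless wiretap channel. In Gaussian channels, a second transmitter can help by jamming the eavesdropper [4], [5]. When the jamming also reaches the intended receiver, however, the rate achieved with Gaussian codebooks saturates as the power grows [5].

He and Yener [6], [7] proved that structured signals avoid this saturation. Their main result [6, Theorem 3] is that a positive secure degree of freedom is achievable on every fully connected real channel that is neither degraded nor reversely degraded. For most gains, their proof uses layers of high-dimensional nested lattice codes, with a leakage bound, a successive decoder and a power allocation. The gains that this scheme misses are covered by three further constructions.

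Later work concentrated on the value of the secure degree of freedom. Reference [8] achieves $1/2$ for almost all gains in the two-user multiple access wiretap channel through the Khintchine–Groshev theorem. It treats positive rational gains with a separate multiple-layer constellation whose parameters are chosen by cases. Reference [9] shows that $1/2$ is the exact value for the channel with one jammer, again for almost all gains. A result for almost all gains does not imply the theorem of [6], since it leaves out the exceptional ones.

*The first contribution of this work is a proof of that theorem which treats all of its channels at once.*

After normalization, the eavesdropper observes $X_1+X_2$ and the intended receiver observes $X_1+hX_2$, both in noise, where $h\notin\{0,1\}$. The proof rests on one observation: for bits $U$ and $V$, the value of $U+hV$ determines $U-V$, whichever such $h$ is given. For two tosses of a biased coin, $U-V$ has more entropy than $U+V$. Stacking $M$ tosses as digits in a large base multiplies this advantage by $M$, while the noise costs only a constant. No lattice coding, Diophantine approximation or error probability analysis is needed.

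The ingredients have precedents. Biased binary digits appear in [6, Appendix F], where they serve only the gain $h=-1$. The difference between the entropies of sums and differences is studied in [10]. Digit expansions are used in [6], [8], and our condition on the base is the one used by Wu, Shamai and Verdú [11] for interference channels; see also [12, (22)]. Charging the noise by the entropy of its integer part is also familiar from that literature. What we add is the observation that one coin serves every gain, which makes the other constructions unnecessary. We prove each of these ingredients where it is used.

*The second contribution of this work is to show that, for real and perfectly known gains, the simplification loses none of the degrees of freedom obtained in [6].*

This part uses the same lemma with other digits, and the main theorem does not depend on it. We do not revisit the results of [6] on nested lattice leakage, finite power, channel mismatch or complex gains.

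Section II proves two entropy lemmas. Section III gives the model and the main result, whose proof is completed in Section IV. Section V contains the comparison with [6], and Section VI concludes. The appendices serve Section V only. All logarithms are to base 2.

## II. RESULTS ON DIGIT EXPANSIONS

We begin with a single digit.

*Lemma 1:* Let $U,V$ be independent bits, each equal to $1$ with probability $1/5$. For every real $h\notin\{0,1\}$,

$$H(U+hV)-H(U+V)>\tfrac1{10}. \tag{1}$$

*Proof:* The four outcomes are as follows.

| $(U,V)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| probability | $16/25$ | $4/25$ | $4/25$ | $1/25$ |
| $U+V$ | $0$ | $1$ | $1$ | $2$ |
| $U-V$ | $0$ | $1$ | $-1$ | $0$ |
| $U+hV$ | $0$ | $1$ | $h$ | $1+h$ |

Since $h\notin\{0,1\}$, the only entries of the last row that can coincide are $0$ and $1+h$. These two outcomes have the same value of $U-V$. Hence $U-V$ is a function of $U+hV$, and the left side of (1) is at least

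$$H(U-V)-H(U+V)=H\!\left(\tfrac{17}{25},\tfrac4{25},\tfrac4{25}\right)-H\!\left(\tfrac{16}{25},\tfrac8{25},\tfrac1{25}\right)=\frac{72-17\log 17}{25}.$$

This exceeds $1/10$ because $\log 17<4.088$. ∎

We next stack digits. Let $h\neq0$, and let $U,V$ be any independent real random variables with finitely many values, not both constant. Let $\delta$ and $D$ be the smallest and largest distances between distinct values of $U+hV$. Define

$$\Delta=H(U+hV)-H(U+V),\qquad B=1+D/\delta\ \ge 2. \tag{2}$$

With $(U_i,V_i)$ independent copies of $(U,V)$, let

$$X_1=\sum_{i=0}^{M-1}U_iB^i,\qquad X_2=\sum_{i=0}^{M-1}V_iB^i. \tag{3}$$

*Lemma 2:* Let $Y_1=X_1+hX_2+N$, where $N$ is Gaussian and independent of $(X_1,X_2)$. Then

$$I(X_1;Y_1)-I(X_1;X_1+X_2)\ge M\Delta-c, \tag{4}$$

where $c=H(\lfloor N/\delta\rfloor)$ is finite and does not depend on $M$.

*Proof:* Put $T=X_1+hX_2=\sum_i(U_i+hV_i)B^i$. Take two different strings of the digits $U_i+hV_i$, and let $j$ be the highest position where they differ. The corresponding values of $T$ differ by at least

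$$\delta B^j-D\,\frac{B^j-1}{B-1}=\delta. \tag{5}$$

Thus $T$ determines its digits, while $X_1+X_2$ is a function of the digits $U_i+V_i$. It follows that

$$H(T)=M\,H(U+hV),\qquad H(X_1+X_2)\le M\,H(U+V). \tag{6}$$

Given $Y_1$ and $\lfloor N/\delta\rfloor$, the number $T=Y_1-N$ lies in a known half-open interval of length $\delta$. By (5), this interval contains only one possible value of $T$. Hence $H(T|Y_1)\le c$, and $c$ is finite because $N$ has Gaussian tails. Since $X_1$ and $X_2$ are independent and $h\ne0$,

$$I(X_1;Y_1)\ge I(X_1;T)-H(T|Y_1)\ge H(T)-H(X_2)-c, \tag{7}$$

$$I(X_1;X_1+X_2)=H(X_1+X_2)-H(X_2). \tag{8}$$

Subtracting (8) from (7) and applying (6) gives (4). ∎

## III. THE WIRETAP CHANNEL WITH ONE JAMMER

### A. Model and Metric

The scaled model of [6, (16)] has outputs $X_1+\sqrt{ab}\,X_2+\sqrt b\,Z_1$ and $X_1\pm X_2+Z_2$. Replacing $X_2$ by $-X_2$ when the sign is negative, we write it as

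$$Y_1=X_1+hX_2+\sigma Z_1,\qquad Y_2=X_1+X_2+Z_2, \tag{9}$$

where $h=\pm\sqrt{ab}$ and $\sigma=\sqrt b>0$ are known constants. The noises $Z_1,Z_2$ are standard Gaussian, independent over time and independent of the inputs. The source sends $X_1$ and the jammer sends $X_2$. Each may randomize privately, but they share no randomness. The intended receiver observes $Y_1$ and the eavesdropper observes $Y_2$.

A secrecy rate is achievable if a uniform message $W$ of that rate can be decoded from $Y_1^n$ with vanishing error probability while $\frac1nI(W;Y_2^n)\to0$. Let $C_s(P)$ be the supremum of these rates when each input has average power at most $P$.

*Definition 1:* The secure degree of freedom is

$$d=\liminf_{P\to\infty}\frac{C_s(P)}{\frac12\log P}. \tag{10}$$

Reference [6] uses an upper limit over both powers and normalizes by their sum. A lower bound on $d$ is therefore also a lower bound under its definition.

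We use the following standard result.

*Theorem 1 (Csiszár and Körner [3]):* Consider a memoryless channel with finite alphabets, input $X$, legitimate output $Y$ and eavesdropper output $Z$. For any input distribution, every nonnegative rate below $I(X;Y)-I(X;Z)$ is an achievable secrecy rate with a stochastic encoder.

To apply it, let $X_1,X_2$ be independent, with finitely many values, all in $[-\sqrt P,\sqrt P]$. The power constraints then hold for every codeword. Let the jammer send independent copies of $X_2$. Give the eavesdropper the noiseless sum $X_1+X_2$, from which it can simulate $Y_2$, and let the intended receiver quantize $Y_1$ to finitely many levels. The result is a memoryless channel with finite alphabets. Since $I(X_1;Y_1)$ is the supremum of the mutual information over such quantizations [13, Section 8.5], Theorem 1 gives

$$C_s(P)\ge I(X_1;Y_1)-I(X_1;X_1+X_2). \tag{11}$$

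### B. Main Result

*Theorem 2 ([6, Theorem 3]):* If the real channel (9) is fully connected and is neither degraded nor reversely degraded, then $d>0$. Indeed, $d>0$ for every real $h\notin\{0,1\}$ and every $\sigma>0$.

The second assertion implies the first. Full connectivity gives $h\ne0$. If $h=1$, both receivers observe $X_1+X_2$ in Gaussian noise, so the noisier output is a degraded version of the other.

## IV. ACHIEVABLE SECURE DEGREE OF FREEDOM WITH DIGIT EXPANSIONS

*Theorem 3:* Let $h\ne0$, and let $U,V,\Delta,B$ be as in (2). Then $d\ge\Delta/\log B$.

*Proof:* We may assume $\Delta>0$. Choose $A>0$ with $|U|,|V|\le A$. Since $B\ge2$, the inputs (3) satisfy $|X_1|,|X_2|\le AB^M$. For large $P$, take $M=\lfloor\log(\sqrt P/A)/\log B\rfloor$, so that $AB^M\le\sqrt P$. By (11) and Lemma 2,

$$C_s(P)\ge M\Delta-c=\frac{\Delta}{\log B}\cdot\frac12\log P-O(1).$$

The claim follows from (10). ∎

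*Proof of Theorem 2:* Apply Theorem 3 to the bits of Lemma 1. This gives

$$d>\frac1{10\log B}>0, \tag{12}$$

where $B$ is computed by (2) from the set $\{0,1,h,1+h\}$. ∎

*Remark 1:* The argument never asks the intended receiver to separate $U$ from $V$. This is why $h=-1$, where the outcomes $(0,0)$ and $(1,1)$ collide, needs no special treatment. □

*Remark 2:* Theorem 1 also holds under the stronger requirement $I(W;Z^n)\to0$ [14]. Hence so do all the lower bounds in this paper. □

*Remark 3:* As explained in [6, Section III-B], a rate for (9) is also an individual secrecy rate for the two-user multiple access wiretap channel, the interference channel with confidential messages, and the interference channel with an external eavesdropper. These consequences carry over unchanged. □

## V. COMPARISON WITH THE LATTICE SCHEMES

The proof of the main result is complete. The bound (12) is small when $B$ is large, for example when $h$ is near $1$, and we now improve it by changing the digits. For $U,V$ independent and uniform on $\{0,\dots,Q-1\}$, define $G(Q)=H(U|U+V)$.

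*Theorem 4:* For the channel (9) with any $\sigma>0$:

1) If $h$ is irrational, then $d\ge1/2$.

2) If $h=r/s\notin\{0,1,-1\}$ is in lowest terms, with $s\ge1$, and $Q=\max\{|r|,s\}$, then

$$d\ge\frac{G(Q)}{\log\big(1+(Q-1)(|r|+s)\big)}\ge\frac14. \tag{13}$$

3) If $h=-1$, then $d>0.063$.

In particular, $d>1/16$ for every real $h\notin\{0,1\}$.

*Proof:* See Appendix A. ∎

*Remark 4:* Bounds of the first two kinds are not new. Uniform digits for rational gains, and rational approximation for irrational gains, are used in the work on real interference alignment [8], [15]. We include them to show that Theorem 3 yields them too. □

*Corollary 1:* For every real channel to which one of Theorems 4–8 of [6] applies, Theorem 3 gives a secure degree of freedom at least as large, with a suitable choice, or sequence of choices, of $U$ and $V$.

*Proof:* See Appendix B. ∎

## VI. CONCLUSION

We gave a short proof that one cooperative jammer provides a positive secure degree of freedom on every fully connected real Gaussian wiretap channel that is neither degraded nor reversely degraded. One biased coin gives the intended receiver an entropy advantage on all such channels, and a digit expansion makes that advantage grow with the logarithm of the power. We have not determined the exact secure degree of freedom at rational gains.

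## APPENDIX A
## PROOF OF THEOREM 4

Let $U,V$ be independent and uniform on $\{0,\dots,Q-1\}$, with $Q\ge2$. The values of $U+V$ have $1,2,\dots,Q,\dots,2,1$ representations. The trapezoidal rule overestimates the integral of the convex function $x\log x$, so

$$G(Q)=\frac{2\sum_{k=1}^{Q-1}k\log k+Q\log Q}{Q^2}\ge\frac2{Q^2}\int_0^Qx\log x\,dx=\log Q-\frac{\log e}2>\log Q-\frac34. \tag{14}$$

Suppose that $|u+hv|\ge\eta>0$ for all integer pairs $(u,v)\ne(0,0)$ with $|u|,|v|<Q$. Then $U+hV$ determines $(U,V)$, so $\Delta=G(Q)$. Also $\delta\ge\eta$ and $D=(Q-1)(1+|h|)$. Theorem 3 gives

$$d\ge\frac{G(Q)}{\log\big(1+(Q-1)(1+|h|)/\eta\big)}. \tag{15}$$

*1) Irrational $h$:* By Dirichlet's approximation theorem, there are coprime integers $r,s$ with $s$ arbitrarily large and $|h-r/s|<1/s^2$. Take $Q=\lceil s/2\rceil$. If $0<|v|<Q$, then $|v|<s/2$ and $su+rv\ne0$. Hence

$$|u+hv|\ge\frac1s-\frac{|v|}{s^2}>\frac1{2s}\ge\frac1{4Q}.$$

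If $v=0$, then $|u|\ge1$. We may therefore take $\eta=1/(4Q)$, and (14) and (15) give

$$d\ge\frac{\log Q-3/4}{2\log Q+\log(4+4|h|)}.$$

The right side tends to $1/2$ as $s\to\infty$.

*2) Rational $h$:* If $su+rv=0$, then $r$ divides $u$ and $s$ divides $v$. With $|u|,|v|<\max\{|r|,s\}$, this forces $u=v=0$. Thus $\eta=1/s$ is admissible, which proves the first inequality in (13).

For the second, note that $|r|+s\le2Q-1$. For $Q=2$ the bound is $G(2)/\log4=1/4$. For $Q=3$ it is at least $(4+3\log3)/(9\log11)>0.28$. For $Q\ge4$, (14) shows that it is at least $(\log Q-3/4)/(2\log Q+1)\ge1/4$.

*3) $h=-1$:* Here $B=3$ in (12), so $d>1/(10\log3)>0.063$. ∎

## APPENDIX B
## PROOF OF COROLLARY 1

Theorem 5 of [6] gives $1/2$ for algebraic irrational $h$. Theorem 7 of [6] gives $0.0548$ for $h=-1$, and Theorem 8 gives $1/6$ for $|h|=3/2$. All three are covered by our Theorem 4. (The outline in [7] states $0.1095$ for $h=-1$. We compare with the value proved in the full version [6].)

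Theorem 6 of [6] assumes $\lambda=\max\{|h|,1/|h|\}\ge2$ and gives $G(\lfloor\lambda\rfloor)/(2\log\lambda)$. In (15), take $Q=\lfloor\lambda\rfloor$. Then $\eta=\min\{1,|h|\}$ is admissible because $\lambda-(Q-1)\ge1$. The argument of the logarithm in (15) is $1+(Q-1)(1+\lambda)\le\lambda^2$, as required.

Theorem 4 of [6] assumes $|h|=(p+\gamma)/q$, with positive integers $p,q$ and $0<|\gamma|<1/2$. It gives the positive part of

$$F=\frac{\frac14\log\alpha-1}{\frac12\log(\alpha\beta+1)},\qquad \alpha=\frac{1-2\gamma^2+\sqrt{1-4\gamma^2}}{2\gamma^4},\qquad \beta=q^2(1+h^2).$$

Assume $F>0$, and put $x=\frac14\log\alpha>1$. Then

$$F\le\frac{x-1}{2x+\frac12\log(1+h^2)}<\frac12, \tag{16}$$

which settles irrational $h$.

Now let $h=r/s$ be in lowest terms. Then $\gamma$ is a nonzero multiple of $1/s$, so $s\ge3$ and $\alpha<\gamma^{-4}\le s^4$. Hence $x<\log s$. Put $Q=\max\{|r|,s\}$, $\rho=\sqrt{r^2+s^2}$ and $L=\log(Q\rho)\ge2\log Q$. The middle term of (16) increases with $x$, so

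$$F\le\frac{\log s-1}{\log s+\log\rho}\le\frac{\log Q-1}{L}\le\frac{\log Q-3/4}{L+1/2}. \tag{17}$$

The second step uses that $(y-1)/(y+\log\rho)$ increases with $y$. The third uses $(\log Q-1)/L\le1/2$.

Finally, $1+(Q-1)(|r|+s)\le\sqrt2\,Q\rho$. Together with (14), this shows that the last term of (17) is at most the first bound in (13). ∎
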